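\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\PA}{\operatorname{PA}}
\newcommand{\weakk}{\stackrel{\ast}{\rightharpoonup}}

\title{Learning firmly nonexpansive operators:\\ an elementary proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
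Bredies, Chirinos-Rodr\'iguez and Naldi proved that, on the set of nonexpansive operators of a separable Hilbert space, the empirical least squares risk $\Gamma$-converges almost surely to the expected risk whenever the data have finite second moments. Their argument goes through the convergence of empirical measures in the Wasserstein distance. We give a half-page proof of the same theorem from the scalar law of large numbers, dominated convergence and the triangle inequality. It consists in rounding the data to finitely many points, which changes the square root of the risk by an amount bounded independently of the operator. We then recover the convergence of minimizers and shorten the proof of their density theorem for piecewise affine nonexpansive operators.
\end{abstract}

\noindent\textbf{Key words.} Firmly nonexpansive operators, empirical risk minimization, $\Gamma$-convergence, quantization, piecewise affine interpolation.

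\smallskip
\noindent\textbf{AMS subject classifications.} 49J45, 47H09, 62G08, 65K10.

\section{Introduction}

A basic step in many methods for inverse problems is to remove the noise from a signal $x$. The variational way of doing so is to solve
\[
\min_y\ \tfrac12\|y-x\|^2+R(y)
\]
for a proper, convex and lower semicontinuous regularizer $R$. The solution depends on $x$ through the proximal map of $R$, which is firmly nonexpansive. Plug-and-Play methods \cite{VBW} put a more general denoiser in the place of this map inside a splitting algorithm. The usual convergence theory survives if the new denoiser is still firmly nonexpansive, and this has led to the problem of learning such operators from examples \cite{PRTW}. After a linear change of variables, the problem becomes least squares regression over the set $\N$ of nonexpansive operators.

Bredies, Chirinos-Rodr\'iguez and Naldi \cite{BCN} analyzed this regression problem in an arbitrary separable Hilbert space. Their main theorem says that, with probability one, the empirical risks $\Gamma$-converge to the expected risk for the weak$^*$ topology. They deduce the convergence of minimizers, and they show that in finite dimensions the empirical problem can be approximated with piecewise affine operators.\footnote{These are Theorem 3.6, Corollary 3.8 and Theorem 3.15 in the revised version of \cite{BCN}, to which we refer throughout. An earlier version numbers them 3.3, 3.5 and 3.12.}

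For a single operator, convergence of the risk is the law of large numbers. The difficulty is that one null set has to serve for all operators, and for all convergent sequences of operators, including those chosen after seeing the sample. In \cite{BCN} this is handled by optimal transport. Varadarajan's theorem \cite{Var} gives narrow convergence of the empirical measures, which is upgraded to convergence in the $2$-Wasserstein distance by \cite[Theorem 6.9]{Vil}. A stability estimate for the squared loss, adapted from \cite{PW,RRT} and proved with an optimal coupling, then compares the two risks along bounded sequences of operators. Fatou's lemma finishes the proof.

General results offer other routes. One can combine Varadarajan's theorem with Ranga Rao's theorem on equicontinuous classes \cite{Rao}, or with Fatou's lemma for weakly convergent measures and a uniform integrability argument \cite[Theorem 3.4 and Corollary 3.6]{FKR}. Epigraphical laws of large numbers \cite{AW} are also closely related. In each of these routes the difficulty just described is resolved inside the quoted theorems. Our purpose is to show that none of them is needed.

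The device we use instead, rounding to the nearest point of a finite set, is classical in quantization theory \cite{GL}; see \cite[Section 4.1]{Pag} for its effect on Lipschitz functionals. The closest argument we know is that of Canas and Rosasco \cite[Section 5.1]{CR}, who bound the Wasserstein distance between a measure and its empirical version by rounding both. Reducing a class of functions to finitely many laws of large numbers is also the principle of the bracketing proof of the Glivenko--Cantelli theorem \cite[Theorem 2.4.1]{VW}. What we add is the observation that rounding, applied directly to the \emph{square root} of the risk, already proves the whole theorem.

\subsection*{Contributions}
The theorems below are those of \cite{BCN}, under the same hypotheses. Our contribution concerns their proofs, which use no result of that paper.
\begin{itemize}
\item In Section~\ref{sec:stat} we prove the $\Gamma$-convergence theorem (Theorem~\ref{thm:gamma}). One triangle inequality, \eqref{eq:round}, replaces each risk by a finite sum, and both halves of the theorem follow by passing to the limit term by term. The proof needs no topology or distance on measures, no coupling, no truncation, no compactness and no bound on the sequence of operators.
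\item The convergence of minimizers (Corollary~\ref{cor:min}) does need compactness. We obtain it in Section~\ref{sec:prop} by the usual Tychonoff argument, without proving that the space of Lipschitz operators is a dual space.
\item In Section~\ref{sec:density} we prove the density theorem (Theorem~\ref{thm:density}). Here the gain is more modest, since we mollify, shrink and interpolate as in \cite{BCN}. However, we shrink \emph{before} interpolating. The resulting competitor has exactly the risk of a smooth map that does not depend on the mesh, so no error has to be tracked through the risk.
\end{itemize}

\section{Preliminaries}

\subsection{Notation and definitions}
Let $\cX$ be a real separable Hilbert space. We write $\cL(T)$ for the Lipschitz constant of a map $T\colon\cX\to\cX$, and
\[
\N:=\{N\colon\cX\to\cX \ :\ \cL(N)\le1\}.
\]
A map $T$ is \emph{firmly nonexpansive} if $\|T(x)-T(x')\|^2\le\langle T(x)-T(x'),x-x'\rangle$ for all $x,x'$. Expanding the square shows that this is equivalent to $N:=2T-\operatorname{Id}\in\N$. Since $N(x)-(2w-x)=2(T(x)-w)$, fitting $T$ to pairs $(x,w)$ is the same as fitting $N$ to pairs $(x,2w-x)$. We therefore work only with $\N$.

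The space $\Lip(\cX,\cX)$ of Lipschitz maps is normed by $\|T(0)\|+\cL(T)$. Let $E$ be the closed linear span, in its dual, of the functionals
\[
\delta_{x,u}(T):=\langle T(x),u\rangle,\qquad x,u\in\cX.
\]
The \emph{weak$^*$ topology} is the coarsest one for which all elements of $E$ are continuous. It is the topology used in \cite{BCN}, where $E$ is written as a product by separating $T(0)$ from $T-T(0)$. By definition, $N_n\weakk N$ implies that $N_n(x)\rightharpoonup N(x)$ weakly in $\cX$ for every $x$.

The data live in $\cZ:=\cX\times\cX$, which we norm by $|(x,y)|:=\|x\|+\|y\|$. For a Borel probability measure $\nu$ on $\cZ$ and a real Borel function $g$, we put
\[
\|g\|_\nu:=\Big(\int g^2\,\mathrm d\nu\Big)^{1/2},\qquad s_\nu:=\Big(\int|z|^2\,\mathrm d\nu(z)\Big)^{1/2}.
\]

\subsection{Properties of $\N$}\label{sec:prop}
The \emph{residual} of $N\in\N$ is the function $r_N(x,y):=\|N(x)-y\|$ on $\cZ$. The triangle inequality and the weak lower semicontinuity of the norm give, for all $z,z'\in\cZ$,
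\begin{gather}
|r_N(z)-r_N(z')|\le|z-z'|,\label{eq:lip}\\
r_N(z)\le\liminf_{n\to\infty}r_{N_n}(z)\quad\text{whenever }N_n\weakk N.\label{eq:lsc}
\end{gather}
These are the only properties of $\N$ used for $\Gamma$-convergence. For statements about minimizers we also need the following standard fact.

\begin{lemma}\label{lem:compact}
For every $\rho\ge0$, the set $\N_\rho:=\{N\in\N:\|N(0)\|\le\rho\}$ is compact and metrizable in the weak$^*$ topology.
\end{lemma}

\begin{proof}
The set $\N_\rho$ is bounded in norm, so every element of $E$ is a uniform limit on $\N_\rho$ of linear combinations of the $\delta_{x,u}$. Hence the weak$^*$ topology on $\N_\rho$ is the one induced by the product
\[
\prod_{x\in\cX}\{v\in\cX:\|v\|\le\rho+\|x\|\}
\]
of balls with their weak topologies. This product is compact by Tychonoff's theorem, and $\N_\rho$ is the subset defined by the closed conditions $\|N(x)-N(x')\|\le\|x-x'\|$. Thus $\N_\rho$ is compact. The $\delta_{x,u}$ with $x,u$ in a countable dense set separate its points, so they embed it homeomorphically in $\R^{\mathbb N}$.
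\end{proof}

\section{Convergence of the learning problems}

\subsection{A general problem}
The \emph{risk} of $N\in\N$ under a Borel probability measure $\nu$ on $\cZ$ is
\[
F_\nu(N):=\int\|N(x)-y\|^2\,\mathrm d\nu(x,y)=\|r_N\|_\nu^2.
\]
The next proposition provides minimizers for all the problems considered below. It is not used in the proof of Theorem~\ref{thm:gamma}.

\begin{proposition}\label{prop:exist}
Suppose that $s_\nu<\infty$, and let $\mathcal C$ be a relatively weak$^*$-closed subset of $\N$ containing the zero operator. Then $F_\nu$ is finite and attains its minimum over $\mathcal C$, and every minimizer lies in $\N_{2s_\nu}$.
\end{proposition}

\begin{proof}
By \eqref{eq:lip} with $z'=0$ and the triangle inequality in $L^2(\nu)$,
\[
\big|F_\nu(N)^{1/2}-\|N(0)\|\big|\le s_\nu\qquad\text{for all }N\in\N.
\]
So $F_\nu$ is finite, and $F_\nu(N)\le F_\nu(0)$ forces $\|N(0)\|\le F_\nu(0)^{1/2}+s_\nu\le2s_\nu$. It remains to minimize over the compact metrizable set $\mathcal C\cap\N_{2s_\nu}$, on which $F_\nu$ is lower semicontinuous by \eqref{eq:lsc} and Fatou's lemma.
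\end{proof}

\subsection{The statistical model}\label{sec:stat}
Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent $\cZ$-valued random variables on a probability space $(\Omega,\mathcal A,P)$, with a common law $\mu$. The only assumption is
\begin{equation}\label{eq:moment}\tag{A}
\int\big(\|x\|^2+\|y\|^2\big)\,\mathrm d\mu(x,y)<\infty,
\end{equation}
that is, $s_\mu<\infty$. Let $\mu_n$ be the empirical measure of $Z_1(\omega),\dots,Z_n(\omega)$; we leave $\omega$ out of the notation. The \emph{expected risk} is $F:=F_\mu$ and the \emph{empirical risk} is
\[
F_n(N):=F_{\mu_n}(N)=\frac1n\sum_{i=1}^n\|N(X_i)-Y_i\|^2 .
\]
From probability theory we take only Kolmogorov's strong law: for each fixed real function $g\in L^1(\mu)$, we have $\int g\,\mathrm d\mu_n\to\int g\,\mathrm d\mu$ almost surely.

\begin{theorem}\label{thm:gamma}
Under \eqref{eq:moment}, $F_n$ almost surely $\Gamma$-converges to $F$. More precisely, there is a null set $\Omega_0\subset\Omega$ outside which the following statements hold simultaneously for all $N\in\N$:
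\begin{enumerate}[label=\textup{(\roman*)}]
\item $F(N)\le\liminf_nF_n(N_n)$ for every sequence $(N_n)$ in $\N$ with $N_n\weakk N$;
\item $\limsup_nF_n(N)\le F(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a dense sequence $a_1=0,a_2,a_3,\dots$ in $\cZ$ and put
\[
e_m(z):=\min_{j\le m}|z-a_j|.
\]
Then $e_m\to0$ pointwise and $e_m(z)\le|z|$, so $\|e_m\|_\mu\to0$ by dominated convergence. Let $C_{m,j}$ be the Borel set on which $j$ is the first index attaining the minimum, and define the rounding map $q_m$ by $q_m=a_j$ on $C_{m,j}$. By \eqref{eq:lip}, $|r_N-r_N\circ q_m|\le e_m$. Hence, for every $N\in\N$ and for $\nu=\mu$ or $\nu=\mu_n$,
\begin{equation}\label{eq:round}
\big|\,\|r_N\|_\nu-\|r_N\circ q_m\|_\nu\big|\le\|e_m\|_\nu,
\qquad\text{where}\quad
\|r_N\circ q_m\|_\nu^2=\sum_{j=1}^m\nu(C_{m,j})\,r_N(a_j)^2 .
\end{equation}

Apply the strong law to the functions $e_m^2$ and to the characteristic functions of the sets $C_{m,j}$. These are countably many, and none involves an operator. We obtain one null set $\Omega_0$ outside which, as $n\to\infty$,
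\begin{equation}\label{eq:slln}
\|e_m\|_{\mu_n}\to\|e_m\|_\mu\quad\text{and}\quad\mu_n(C_{m,j})\to\mu(C_{m,j})\qquad\text{for all }1\le j\le m .
\end{equation}

Fix $\omega\notin\Omega_0$ and $m$, and let $N_n\weakk N$. The sum in \eqref{eq:round} has finitely many terms, each a product of nonnegative factors. So \eqref{eq:slln} and \eqref{eq:lsc} give
\[
\liminf_n\|r_{N_n}\circ q_m\|_{\mu_n}\ge\|r_N\circ q_m\|_\mu=\lim_n\|r_N\circ q_m\|_{\mu_n}.
\]
Using \eqref{eq:round} first for $\mu_n$ and then for $\mu$, we get
\begin{align*}
\liminf_n\|r_{N_n}\|_{\mu_n}&\ \ge\ \|r_N\circ q_m\|_\mu-\|e_m\|_\mu\ \ge\ \|r_N\|_\mu-2\|e_m\|_\mu,\\
\limsup_n\|r_N\|_{\mu_n}&\ \le\ \|r_N\circ q_m\|_\mu+\|e_m\|_\mu\ \le\ \|r_N\|_\mu+2\|e_m\|_\mu .
\end{align*}
Letting $m\to\infty$ and squaring proves (i) and (ii).
\end{proof}

The convergence of minimizers follows by the usual argument of $\Gamma$-convergence \cite{Bra}, which we write out.

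\begin{corollary}\label{cor:min}
Let $\omega\notin\Omega_0$ and, for each $n$, let $N_n^*$ be any minimizer of $F_n$ over $\N$. Then $(N_n^*)$ has a weak$^*$ cluster point, each such point minimizes $F$ over $\N$, and $\min_\N F_n\to\min_\N F$.
\end{corollary}

\begin{proof}
The numbers $s_{\mu_n}=\|e_1\|_{\mu_n}$ are bounded by \eqref{eq:slln}, so Proposition~\ref{prop:exist} places all $N_n^*$ in one set $\N_\rho$. By Lemma~\ref{lem:compact}, cluster points exist and are limits of subsequences. Let $N^*_{n_k}\weakk N^*$. Part (i) of the theorem applies to this subsequence, as one sees by filling in the missing indices with $N^*$. Together with minimality and part (ii), it gives, for every $N\in\N$,
\[
F(N^*)\le\liminf_kF_{n_k}(N^*_{n_k})\le\limsup_kF_{n_k}(N^*_{n_k})\le\limsup_kF_{n_k}(N)\le F(N).
\]
Thus $N^*$ minimizes $F$, and the choice $N=N^*$ shows that $\min_\N F_{n_k}\to\min_\N F$. Every subsequence of $(N^*_n)$ has a convergent subsequence, so the whole sequence of minima converges.
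\end{proof}

\begin{remark}
The Wasserstein estimate of \cite{BCN} also yields uniform convergence of the risks on bounded sets, and this information is not lost here. On $\N_\rho$ we have $r_N(a_j)\le\rho+|a_j|$, so the finite sums in \eqref{eq:round} converge uniformly. Outside $\Omega_0$ we therefore have, for every $m$,
\[
\limsup_{n}\ \sup_{N\in\N_\rho}\big|F_n(N)^{1/2}-F(N)^{1/2}\big|\le2\|e_m\|_\mu .
\]
The left-hand side is thus zero. As $F$ is bounded on $\N_\rho$, it follows that $F_n\to F$ uniformly there.
\end{remark}

\subsection{Piecewise affine operators}
We turn to the discretization. From now on $\cX=\R^d$, the data $(\bar x_i,\bar y_i)$, $i=1,\dots,n$, are fixed, and
\[
\widehat F(N):=\frac1n\sum_{i=1}^n\|N(\bar x_i)-\bar y_i\|^2
\]
is the risk under their empirical measure. Let $K$ be a convex polytope with nonempty interior containing all $\bar x_i$, and let $\pi_K$ be the projection onto $K$.

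A \emph{simplicial partition} $\fT$ of $K$ is a finite family of nondegenerate closed $d$-simplices with union $K$, any two of which meet in the convex hull of their shared vertices. The space $\PA(\fT)$ consists of the maps $L=\tilde L\circ\pi_K$, where $\tilde L\colon K\to\R^d$ is affine on each simplex. Such a map is determined by its values at the vertices, and these can be chosen freely. If $J_S$ is its Jacobian matrix on $S\in\fT$, then
\begin{equation}\label{eq:pa}
\cL(L)\le\max_{S\in\fT}\|J_S\|,
\end{equation}
with the operator norm on the right. Indeed, a segment in $K$ splits into finitely many consecutive pieces, each lying in one simplex. Adding the increments over these pieces proves the bound for $\tilde L$, and $\pi_K$ is nonexpansive.

In particular, $\PA(\fT)$ is a finite-dimensional subspace of $\Lip(\R^d,\R^d)$, hence weak$^*$-closed. By Proposition~\ref{prop:exist}, $\widehat F$ has a minimizer over $\PA(\fT)\cap\N$.

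\subsection{The density theorem}\label{sec:density}
We use the mesh condition of \cite{BCN}.

\begin{definition}
A sequence $(\fT_k)$ of simplicial partitions of $K$ is \emph{strongly regular and vanishing} if there is $c>0$ such that, for all $k$, every simplex of $\fT_k$ has edges of length at most $1/k$ and volume at least $ck^{-d}$.
\end{definition}

Fix such a sequence. For $M\colon\R^d\to\R^d$, let $I_kM\in\PA(\fT_k)$ be the map that agrees with $M$ at the vertices of $\fT_k$. As is customary for finite elements under convex constraints \cite[Chapter I]{Glo} (see also \cite{MR}), we check the admissibility of interpolants only on a dense class of smooth maps.

\begin{lemma}\label{lem:interp}
If $M$ is of class $C^2$ and $\cL(M)<1$, then $I_kM\in\N$ for all large $k$.
\end{lemma}

\begin{proof}
Let $S\in\fT_k$ have vertices $v_0,\dots,v_d$, let $A$ be the matrix with columns $v_j-v_0$, and let $J_S$ be the Jacobian of $I_kM$ on $S$. The implied constants below depend only on $M$, $K$, $c$ and $d$. Since $J_S(v_j-v_0)=M(v_j)-M(v_0)$, Taylor's formula gives
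\[
\big(J_S-\nabla M(v_0)\big)A=O(k^{-2}).
\]
The cofactors of $A$ are $O(k^{1-d})$ and $|\det A|=d!\operatorname{vol}(S)\ge ck^{-d}$, so $A^{-1}=O(k)$ by Cramer's rule. Hence $\|J_S\|\le\cL(M)+O(1/k)$, and the claim follows from \eqref{eq:pa}.
\end{proof}

\begin{theorem}\label{thm:density}
Let $(\fT_k)$ be strongly regular and vanishing, with $\bar x_1,\dots,\bar x_n$ among the vertices of each $\fT_k$. Let $\widehat L_k$ minimize $\widehat F$ over $\PA(\fT_k)\cap\N$. Then $(\widehat L_k)$ has a weak$^*$ convergent subsequence, and the limit of any such subsequence minimizes $\widehat F$ over $\N$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:exist}, all $\widehat L_k$ lie in one set $\N_\rho$, so convergent subsequences exist by Lemma~\ref{lem:compact}. Let $\widehat L_{k_j}\weakk\widehat L\in\N_\rho$. In finite dimensions this implies pointwise convergence, so $\widehat F(\widehat L_{k_j})\to\widehat F(\widehat L)$.

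Take any $N\in\N$ and a smooth, compactly supported probability density $G$ on $\R^d$. For $0<\varepsilon<1$, put
\[
M_\varepsilon(x):=(1-\varepsilon)\int_{\R^d}N(x-\varepsilon u)\,G(u)\,\mathrm du .
\]
This map is smooth, and $\cL(M_\varepsilon)\le1-\varepsilon$ because an average of nonexpansive maps is nonexpansive. By Lemma~\ref{lem:interp}, $I_kM_\varepsilon\in\PA(\fT_k)\cap\N$ for large $k$. It agrees with $M_\varepsilon$ at every $\bar x_i$, so
\[
\widehat F(\widehat L_k)\le\widehat F(I_kM_\varepsilon)=\widehat F(M_\varepsilon)\qquad\text{for all large }k.
\]
Therefore $\widehat F(\widehat L)\le\widehat F(M_\varepsilon)$. As $\varepsilon\to0$ we have $M_\varepsilon\to N$ pointwise, and we conclude that $\widehat F(\widehat L)\le\widehat F(N)$.
\end{proof}

\section{Conclusions}
We have reproved the $\Gamma$-convergence theorem of \cite{BCN}, its corollary on minimizers and the density theorem, each in its original generality. The statistical part rests on the fact that all residuals are $1$-Lipschitz functions of the data, so that a single rounding error controls the square roots of all the risks. The discretization part rests on the fact that a smooth strict contraction stays nonexpansive when it is interpolated on a fine regular mesh. As in \cite{BCN}, the conclusions are qualitative, and no rate of convergence is claimed.

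\end{document}
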